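# DISTRIBUTED NASH EQUILIBRIUM TRACKING WITH ONE NUMBER PER LINK

Claude

*Autonomous unpublished manuscript*

Distributed algorithms that track the Nash equilibrium of a general $N$-player game let neighbors exchange estimates of all $N$ actions at every sampling instant. We ask how accurately one can track when a link carries a single number per sampling interval $h$. We consider deterministic algorithms on a known directed network, and strongly monotone games with scalar unconstrained actions whose equilibrium has a $p$th derivative bounded by $c_0$. As $h\to0$, we write the asymptotic error as $c_0(\tau h)^p$. The order $p$ and the condition number are regarded as fixed.

If the Jacobian of the game is Lipschitz around the equilibrium trajectory, we attain $\tau=O(\theta)$, where $\theta$ is an invariant of the network computable in randomized polynomial time. On every strongly connected network, every algorithm with smooth update rules has $\tau=\Omega(\theta/\log^2N)$. Without the assumption on the Jacobian, the best $\tau$ among all algorithms with messages of $O(\log N)$ bits is the all-to-all broadcast time $\beta$, up to a logarithmic factor. On a square grid, $\theta$ has order $\sqrt N$ and $\beta$ has order $N$. On a star, $\theta=1$ and $\beta=N-1$.

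*Keywords:* game theory, time-varying Nash equilibrium tracking, limited bandwidth, network coding, lower bounds

*Classification:* 90C33, 68W15, 68Q17

## 1. INTRODUCTION

Non-cooperative games model many networked systems whose parameters drift, such as energy markets and wireless networks. The Nash equilibrium (NE) of such a game moves, and players who know only their own costs have to follow it by talking to their neighbors. Ma, Yang and Chen [13] proposed one step of a distributed alternating direction method of multipliers (ADMM) per sampling interval $h$, with an asymptotic error bound $O(h)$. Chen, Ma, Yi and Hong [6] used a prediction step to obtain $O(h^2)$ for strongly monotone games with a twice differentiable NE trajectory. In centralized optimization, extrapolation gives $O(h^p)$ when the trajectory has $p$ bounded derivatives [10].

In [6, 13], each player sends an estimate of all $N$ actions to each neighbor at every sampling instant. A real link has to pay for these $N$ numbers whenever $h$ is decreased, so the order in $h$ does not tell how well a given network can track. Communication-efficient tracking is left for future work in [6].

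For static games, quantization and compression shorten the messages but keep the full estimates [4, 5, 17]. Estimates can be dropped when the coupling is aggregative or sparse, see [2] and its references. Lower bounds for a different, static communication model appear in [16]. We know of no result that determines the best tracking error for densely coupled games on a given network of limited bandwidth.

We study this question when each link carries one number per sampling interval. An algorithm has *lag* $\tau$ if its worst asymptotic error behaves like $c_0(\tau h)^p$ as $h\to0$, where $c_0$ bounds the $p$th derivative of the NE. Our starting point is that a smooth game is almost linear on short time scales. The players can therefore share a coarse prediction and a Jacobian slowly. Only a linear correction has to be computed quickly, and each player needs just one coordinate of it.

All results concern deterministic algorithms and strongly monotone Lipschitz games with scalar unconstrained actions. In the following summary, $p$ and the condition number $\kappa>1$ are fixed.

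- For games whose Jacobian is Lipschitz around the NE trajectory, we give an algorithm with lag $O(\theta)$, where $\theta$ is the *spanning time* of the network. Messages of $O(\log N)$ bits suffice (Theorem 3.3).
- On every strongly connected directed network, every *regular* algorithm has lag $\Omega(\theta/\log^2N)$, even for quadratic games (Theorem 3.5). Regular algorithms have smooth update rules. They include those of [6, 13], but not quantizers.
- Without the assumption on the Jacobian, every algorithm with $B$-bit messages has lag $\Omega(\beta/(B+\log N))$, where $\beta$ is the all-to-all broadcast time. Lag $O(\beta)$ is attained with $B=O(\log N)$ (Theorems 3.6 and 3.3). For these games, letting everybody estimate everything is nearly optimal.
- For smooth games on a square grid, one number per link gives lag $O(\sqrt N)$, and unlimited bandwidth can improve this only by a constant factor. For regular algorithms, no network of bounded degree improves it by more than $O(\log^2N)$, whatever its spectral gap (Section 4).

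The closest work on the correction step concerns linear transforms over networks. Exact implementation is studied in [11, 18]. Wang and Raviv [19] give a two-phase scheme and a counting bound for complete networks with few ports, and [8] treats the related Cartesian product problem on trees. Tracking requires a lower bound that holds on every network and survives a constant relative error, which is Lemma 3.4. We also use random linear network coding [7], the idea of Terracini's lemma [12], Warren's theorem [20], and the linearization of smooth protocols, which goes back to [1].

Section 2 defines the network invariants and the problem. Section 3 gives the algorithm, its analysis and the lower bounds. Section 4 treats examples and Section 5 concludes. The Appendix proves Lemma 3.4.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Basic notations and notions

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The coordinate vectors are $e_i$, and $\log$ has base 2. The positive constants $C,c$ are absolute, and $C_p,c_p$ depend only on $p$. Their values may change between occurrences.

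For every integer $p\ge1$ there is $\ell=\ell(p)\ge1$ with the following property. Let $y$ be a vector function whose $(p-1)$th derivative is $c_0$-Lipschitz. Let $q$ be a polynomial of degree less than $p$ with $\|q-y\|\le e$ at the points $s,s-\Delta,\dots,s-(p-1)\Delta$. Then

$$\|q(t)-y(t)\|\le \ell\,(e+c_0\Delta^p),\qquad s\le t\le s+2\Delta. \tag{1}$$

To see this, subtract the Taylor polynomial of $y$ at $s$ and apply Lagrange's formula.

### 2.2. Graph theory

The players $V=\{1,\dots,N\}$, $N\ge2$, communicate over a directed graph $\mathcal G$. In one round, each arc carries one number. A wider link is modeled by parallel arcs, so the setting of [13] has $N$ parallel arcs in each direction of a link.

**Assumption 1.** The graph $\mathcal G$ is strongly connected and has at most $N$ parallel arcs from any player to any other.

Let $D$ be the diameter of $\mathcal G$, let $\delta(S)$ be the number of arcs leaving $S\subset V$, and put
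$$\psi=\max_{0<|S|\le N/2}|S|/\delta(S).$$

Suppose that each player $j$ holds a number $y_j$. In a *gossip of length $T$*, in each of $T$ rounds and on each outgoing arc, player $j$ sends a linear combination of $y_j$ and the messages it received in earlier rounds. Let $a$ be the vector of all coefficients. Let $P_j(a)$ be the matrix such that $P_j(a)y$ lists $y_j$ and all messages received by $j$. Its entries are integer polynomials in $a$ of degree at most $T$.

Let $Q_j(a')$ be the corresponding matrices for a gossip of length $T$ on the graph with all arcs reversed. Define the linear space

$$\mathcal W(a,a')=\Big\{\sum_{j\in V}Q_j(a')^{\mathsf T}Z_jP_j(a)\ :\ Z_j\text{ arbitrary matrices of matching sizes}\Big\}. \tag{2}$$

The *broadcast time* $\beta$ is the least $T$ such that, for some $a$, all $P_j(a)$ have rank $N$. The *spanning time* $\theta$ is the least $T$ such that $\mathcal W(a,a')=\mathbb R^{N\times N}$ for some $a,a'$.

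Both conditions say that certain minors, which are polynomials of degree $N^{O(1)}$, do not vanish identically. Testing them at random integer points computes $\beta$ and $\theta$ in randomized polynomial time.

**Lemma 2.1.** If for each $i$ some gossip of length $T$ has $\operatorname{rank}P_i=N$, then $\beta\le T$. Moreover, $1\le\theta\le\beta\le N-1$.

*Proof.* For each $i$, some $N\times N$ minor of $P_i(a)$ is a nonzero polynomial. The product of these minors is nonzero at some $a$, as in [7]. This proves the first claim.

Take a spanning tree directed towards $i$. In each round, let every player forward to its parent one value that it has not yet forwarded. By induction from the leaves, a player whose subtree has $n$ vertices has such a value in each of the first $n$ rounds. Thus $i$ learns $y$ in as many rounds as its largest branch has vertices, and $\beta\le N-1$.

Since $e_j^{\mathsf T}$ is a row of $Q_j$, the space (2) contains all matrices when all $P_j$ have rank $N$. Hence $\theta\le\beta$. For $T=0$ it contains only diagonal matrices, so $\theta\ge1$. □

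### 2.3. Problem formulations

Player $i$ chooses $x_i\in\mathbb R$ and has the private cost $f_i^t(x_i,x_{-i})$. The pseudo-gradient is $F^t(x)=[\nabla_if_i^t(x)]_{i\in V}$. Since actions are scalar, every continuous map is a pseudo-gradient: integrate its $i$th component in $x_i$.

**Assumption 2.** For every $t\ge0$, the map $F^t$ is $\mu$-strongly monotone and $L$-Lipschitz, where $\kappa=L/\mu>1$.

The NE is then the unique zero $x^*(t)$ of $F^t$. Strong monotonicity is also assumed in [6]. We do not use the cocoercivity of the extended pseudo-gradient assumed in [13]. Applied to two stacked estimates with the same actual actions, it forces $\nabla_if_i^t$ to be independent of $x_{-i}$ (compare [3]).

**Assumption 3.** The $(p-1)$th derivative of $x^*$ exists and is $c_0$-Lipschitz, where $p\ge1$ and $c_0>0$. The derivatives of orders $0,\dots,p-1$ at $t=0$ have norm at most $R_0$.

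**Assumption 4.** The map $F^t$ is continuously differentiable, and its Jacobian $J(x,t)$ satisfies
$$\|J(x^*(t)+y,t)-J(x^*(s),s)\|\le\Lambda(\|y\|+|t-s|)\quad\text{for all }y,s,t.$$

Assumption 4 holds when $J$ and $x^*$ are Lipschitz. It holds with $\Lambda=0$ for the quadratic games

$$F^t(x)=Mx-b(t), \tag{3}$$

which include the Nash–Cournot game of [13]. For fixed values of the constants, let $\mathcal F$ be the class of games satisfying Assumptions 2 and 3. Let $\mathcal F_{\rm sm}$ be the subclass that also satisfies Assumption 4.

An *algorithm* works as follows. At time $t_k=kh$, player $i$ learns $f_i^{t_k}$ and plays $x_i(t_k)$. It then sends one message on each outgoing arc, which arrives before $t_{k+1}$. Actions and messages are deterministic functions of the player's past observations and received messages. These functions may depend on $\mathcal G$, $h$, $k$ and the constants of the class. Memory and local computation are unrestricted. The *lag* on a class of games is

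$$\tau=\limsup_{h\to0}\frac1h\Big(\frac1{c_0}\,\sup_{\text{games}}\ \limsup_{k\to\infty}\|x(t_k)-x^*(t_k)\|\Big)^{1/p}. \tag{4}$$

The digits of one real number can encode a whole vector, so messages must be restricted. We consider two restrictions.

- In a *$B$-bit algorithm*, every message is a string of $B$ bits. Nothing else is required.
- In a *regular algorithm*, messages are real numbers, and the following holds for each fixed $M$. On the games (3) with $\|b(t)\|\le1$, every message and action of player $i$ can be written as a $C^2$ function of the observed values $b_i(t_l)$ and the received messages. For each $T$, its first and second derivatives with respect to the data of the last $T$ sampling intervals are bounded, uniformly in $k$ and $h$.

The functions in the second definition may depend on $M$ in any way. Gradient, ADMM and prediction-correction methods with fixed parameters are linear on (3). They are therefore regular when their messages are spread over several intervals by a periodic schedule.

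## 3. MAIN RESULT

We first construct the algorithm and bound its lag. We then prove the lower bounds.

### 3.1. Algorithm design

The algorithm uses two network operations.

**Lemma 3.1.** Let each player $j$ hold $y_j$.

(i) In $\beta$ rounds, all players can learn $y$.

(ii) If all players know $H\in\mathbb R^{N\times N}$, then in $2\theta$ rounds each player $i$ can learn $(Hy)_i$.

(iii) Let all players know a bound $Y\ge\|y\|$, and let $0<\varepsilon<1/2$. Both tasks can be done in the same numbers of rounds with messages of $O(\log(N/\varepsilon))$ bits. The errors are at most $\varepsilon Y$ and $\varepsilon\|H\|Y$, respectively, and in the first task all players obtain the same vector.

*Proof.* Part (i) is the definition of $\beta$.

For (ii), the players use a common rule to write $H=\sum_jQ_j^{\mathsf T}Z_jP_j$ as in (2). After the gossip $a$, player $j$ forms $w_j=Z_jP_jy$. It remains to deliver $\sum_jQ_j^{\mathsf T}w_j$.

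Represent the gossip $a'$ by a weighted acyclic graph whose vertices are its inputs, messages and outputs. Each entry of the map $y'\mapsto(Q_jy')_j$ is a sum over paths of products of weights. Reversing all edges therefore computes the transposed map $(w_j)_j\mapsto\sum_jQ_j^{\mathsf T}w_j$. Under this reversal, a message of round $l$ becomes a message in the opposite direction in round $\theta+1-l$. So the transposed map runs on $\mathcal G$ in $\theta$ rounds.

For (iii), round the entries of $y/Y$ and $H/\|H\|$ to the nearest multiples of $1/n$, where $n=\lceil4N/\varepsilon\rceil$. This causes at most the stated errors. It leaves integer problems whose answers have absolute value at most $Nn^2$.

The minors required in (i) and (ii) have degree $N^{O(1)}$, so they are all nonzero for some integer coefficients of size $N^{O(1)}$. Their product is then a nonzero integer with $N^{O(1)}$ digits. Hence it is not divisible by some prime $q$ with $2Nn^2<q\le(N/\varepsilon)^{O(1)}$. The rank conditions hold modulo $q$, and running (i) and (ii) modulo $q$ recovers the integer answers exactly. □

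A slow loop maintains a common prediction of the whole NE, by the prediction-correction scheme of [10], and a common inverse Jacobian. A fast loop applies one Newton correction, of which each player learns only its own coordinate. Put
$$r=\lceil2\kappa^2\ln(4\ell)\rceil,\qquad\Delta=2(r+N)\beta h,\qquad s_m=m\Delta,\qquad\sigma_n=4n\theta h .$$

---

**Algorithm 3.1.** Two-loop tracking with one number per arc

**Initialization:** Set $\xi_0=\dots=\xi_{p-1}=0$.

**Slow loop.** It uses the odd-numbered sampling intervals. In each epoch $[s_m,s_{m+1})$ with $m\ge p$:

1. Every player forms the polynomial $z_m$ of degree less than $p$ with $z_m(s_{m-j})=\xi_{m-j}$ for $j=1,\dots,p$.
2. Starting from $\xi=z_m(s_m)$, repeat $r$ times: broadcast $F^{s_m}(\xi)$ by Lemma 3.1(i), and set $\xi\leftarrow\xi-(\mu/L^2)F^{s_m}(\xi)$. Call the result $\xi_m$.
3. Broadcast the $N$ columns of $J(\xi_m,s_m)$, and let $H_{m+1}$ be the inverse of this matrix.

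**Fast loop.** It uses the even-numbered sampling intervals. In each session $[\sigma_n,\sigma_{n+1})$ that starts in an epoch $m>p$:

4. Player $i$ evaluates $y_i=F_i^{\sigma_n}(z_m(\sigma_n))$. By Lemma 3.1(ii), it obtains the $i$th entry of $v_n=z_m(\sigma_n)-H_my$.

**Action.**

5. At $t_k\in[\sigma_{n+1},\sigma_{n+2})$, player $i$ interpolates its entries of $v_n,\dots,v_{n-p+1}$ at $\sigma_n,\dots,\sigma_{n-p+1}$ by a polynomial of degree less than $p$. It plays the value of this polynomial at $t_k$, or $0$ if these entries do not yet exist.

---

An epoch contains $(r+N)\beta$ odd-numbered intervals and a session contains $2\theta$ even-numbered ones, so the schedule is feasible.

Assumption 3 provides a known bound $E$ for $\|x^*(t)\|$ on $[0,p\Delta]$. Define
$$E_m=2^{-\lfloor m/p\rfloor}E+c_0\Delta^p,\qquad\varepsilon=\frac{(h/\Delta)^p}{6\ell rN}.$$
The *finite-bit version* of the algorithm uses Lemma 3.1(iii) with this $\varepsilon$. It takes $Y=3\ell LE_m$ in Steps 2 and 4, and $Y=L$ in Step 3. Its messages have at most $C_p\log(N\kappa)$ bits, whatever the value of $h$.

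### 3.2. Convergence analysis

**Lemma 3.2.** Under Assumptions 1–3, both versions of the algorithm satisfy $\|\xi_m-x^*(s_m)\|\le E_m$ for all $m$, and

$$\|z_m(t)-x^*(t)\|\le2\ell E_m,\qquad m\ge p,\quad s_m\le t\le s_{m+1}. \tag{5}$$

*Proof.* The first bound holds for $m<p$. Let $m\ge p$, and suppose that it holds for all smaller indices. The sequence $E_m$ is nonincreasing and $E_{m-p}+c_0\Delta^p=2E_m$, so (1) gives (5).

By Assumption 2, an exact iteration of Step 2 multiplies the distance to $x^*(s_m)$ by at most $(1-\kappa^{-2})^{1/2}$. Thus $r$ iterations multiply it by at most $1/(4\ell)$.

Rounding adds at most $3\ell\varepsilon E_m\le E_m/(2r)$ per iteration. By induction, all iterates stay within $3\ell E_m$ of $x^*(s_m)$, so the bound $Y$ is valid. The final error is at most $2\ell E_m/(4\ell)+E_m/2=E_m$. □

**Theorem 3.3.** Let Assumption 1 hold.

(a) Algorithm 3.1 is regular. For every game in $\mathcal F_{\rm sm}$ and every $h>0$,

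$$\limsup_{k\to\infty}\|x(t_k)-x^*(t_k)\|\le\ell c_0(4\theta h)^p+C_p\frac\Lambda\mu(\Delta+c_0\Delta^p)\,c_0\Delta^p. \tag{6}$$

In particular, its lag on $\mathcal F_{\rm sm}$ is at most $C_p\theta$.

(b) The finite-bit version also has lag at most $C_p\theta$ on $\mathcal F_{\rm sm}$.

(c) Some algorithm with messages of $C_p\log(N\kappa)$ bits has lag at most $C_p\kappa^2\beta$ on $\mathcal F$.

*Proof.* (a) On the games (3) with fixed $M$, the messages of Step 3 are constants and $H_m=M^{-1}$. All other operations are linear, with coefficients from a finite set that does not depend on $h$. So the algorithm is regular.

In Step 4, put $d=z_m(\sigma_n)-x^*(\sigma_n)$. Then $y=\bar Jd$, where $\bar J=\int_0^1J(x^*(\sigma_n)+\lambda d,\sigma_n)\,d\lambda$. Hence

$$v_n-x^*(\sigma_n)=H_m(H_m^{-1}-\bar J)\,d. \tag{7}$$

Strong monotonicity gives $\|H_m\|\le1/\mu$. Comparing both $H_m^{-1}$ and $\bar J$ with $J(x^*(s_{m-1}),s_{m-1})$, Assumption 4 gives
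$$\|H_m^{-1}-\bar J\|\le\Lambda(E_{m-1}+\|d\|+2\Delta).$$
By (5), $\|d\|\le2\ell E_m$, and $E_m\to c_0\Delta^p$. Therefore
$$\limsup_{n\to\infty}\|v_n-x^*(\sigma_n)\|\le C_p\frac\Lambda\mu(\Delta+c_0\Delta^p)\,c_0\Delta^p .$$
Applying (1) to Step 5, with spacing $4\theta h$, proves (6). The last term of (6) is $O(h^{p+1})$, so it does not affect (4).

(b) Rounding changes the Jacobian by at most $\sqrt N\varepsilon L\le\mu/2$, so $\|H_m\|\le2/\mu$. The bound $Y$ in Step 4 is valid by (5). By (7) and Lemma 3.1(iii), the two roundings add at most $C_p\sqrt N\varepsilon\kappa E_m$ to the error of $v_n$. Since $r\ge\kappa$, the limit of this quantity is at most $C_pc_0h^p$. The rest of the proof is unchanged.

(c) Run only Steps 1 and 2 of the finite-bit version, with $\Delta=2r\beta h$. Let player $i$ play the $i$th entry of $z_m(t_k)$. By (5), the asymptotic error is at most $2\ell c_0\Delta^p$. □

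### 3.3. Lower bounds

Let $\mathcal A_T$ be the set of matrices that can be applied linearly in $T$ rounds. That is, $A\in\mathcal A_T$ if, for some gossip $a$ of length $T$, row $i$ of $A$ lies in the row space of $P_i(a)$ for every $i$. This set is invariant under scaling and under adding multiples of $I$.

By Lemma 3.1, $\mathcal A_{2\theta}$ contains all matrices. The next lemma shows that allowing a large error saves at most a factor $O(\log^2N)$.

**Lemma 3.4.** There is an absolute constant $C_1$ such that, under Assumption 1, the following holds. If $0\le T<\theta/(C_1\log^2N)$, then some matrix $K$ with $\|K\|\le1$ satisfies $\|K-A\|>1/2$ for all $A\in\mathcal A_T$.

*Proof.* See the Appendix. □

All our lower bounds use the same pulses. Fix smooth functions $\chi,\chi_1:\mathbb R\to[0,1]$ such that $\chi$ is supported in $(0,2)$ and equals $1$ on $[\frac12,\frac32]$, while $\chi_1$ is supported in $(\frac12,\frac32)$ and $\chi_1(1)=1$. For an integer $T\ge0$, put

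$$\omega=(T+1)h,\qquad\rho=\frac{c_0\,\omega^p}{\max|\chi^{(p)}|+\max|\chi_1^{(p)}|}. \tag{8}$$

Divide time into consecutive windows $[s,s+2\omega]$. In each window, let $\phi(t)=\rho\chi((t-s)/\omega)$ and $\phi_1(t)=\rho\chi_1((t-s)/\omega)$. A trajectory equal to $\phi u+\phi_1u'$ in each window, with vectors $\|u\|,\|u'\|\le1$ that depend on the window, satisfies Assumption 3.

A pulse cannot be observed before $s+h$. So only $T$ rounds of messages can depend on it before its *peak* at $s+\omega$.

Since algorithms are deterministic, we may choose the game one window at a time. If we force an error of at least $c(1-1/\kappa)\rho$ at every peak, for all small $h$, then (4) and (8) give

$$\tau\ge\gamma\,(T+1),\qquad\text{where }\gamma=c_p(1-1/\kappa)^{1/p}. \tag{9}$$

**Theorem 3.5.** Let Assumption 1 hold. The following bounds hold on the quadratic games (3) in $\mathcal F$, and hence on $\mathcal F_{\rm sm}$ for every $\Lambda\ge0$.

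(a) Every regular algorithm has lag at least $\gamma\theta/(C_1\log^2N)$.

(b) Every $B$-bit algorithm has lag at least $\gamma\psi/B$.

(c) Every algorithm, with messages of any size, has lag at least $\gamma D$.

*Proof.* For a matrix $K$ with $\|K\|\le1$, put
$$H=\alpha_+I+\alpha_-K,\qquad\alpha_\pm=\tfrac12(1/\mu\pm1/L),\qquad M=H^{-1}.$$
Then $\|H\|\le1/\mu$ and $\|M\|\le L$. Also $\|Hy-y/(2\mu)\|\le\|y\|/(2\mu)$, and squaring gives $y^{\mathsf T}Hy\ge\mu\|Hy\|^2$. So $M$ is $\mu$-strongly monotone.

In each window, take $b(t)=\mu\phi(t)u$ with $\|u\|\le1$. The NE is $\mu\phi(t)Hu$, so the game lies in $\mathcal F$. Note that $\mu\alpha_-=(1-1/\kappa)/2$.

(a) Let $T+1=\lceil\theta/(C_1\log^2N)\rceil$, and take $K$ from Lemma 3.4. By the invariance of $\mathcal A_T$, we have $\|H-A\|>\alpha_-/2$ for every $A\in\mathcal A_T$.

Fix the past, and put $y=\mu\rho u$. During the window, the observations of player $i$ are fixed multiples of $y_i$, with factors in $[0,1]$. By the chain rule, the first-order parts of the messages at $y=0$ form a gossip of length $T$. The joint action at the peak is therefore
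$$X(y)=X(0)+Ay+O(\|y\|^2),\qquad A\in\mathcal A_T.$$
By regularity, the constant in the remainder does not depend on the window or on $h$.

Choose a unit vector $u$ with $\|(A-H)u\|\ge\alpha_-/2$. The errors at the peak for $u$ and $-u$ are
$$X(0)\pm\mu\rho(A-H)u+O(\rho^2).$$
One of them has norm at least $\mu\alpha_-\rho/2-O(\rho^2)$. Since $\rho\to0$ as $h\to0$, (9) applies.

(b) Let $S$ attain $\psi$, and let $T+1=\lceil\psi/B\rceil$. Let $K$ map $\mathbb R^S$ isometrically into $\mathbb R^{V\setminus S}$ and vanish on $\mathbb R^{V\setminus S}$. Let $u$ range over the unit ball of $\mathbb R^S$.

The players outside $S$ learn about $u$ only through $TB\delta(S)<|S|$ bits. So their joint action at the peak takes fewer than $2^{|S|}$ values. Their equilibrium actions $\mu\rho\alpha_-Ku$ fill a ball of dimension $|S|$ and radius $\mu\alpha_-\rho$. By volume, fewer than $2^{|S|}$ balls of half that radius cannot cover it. Some $u$ thus gives an error of at least $\mu\alpha_-\rho/2$.

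(c) Let the distance from $j$ to $i$ be $D$, and take $T=D-1$ and $K=e_ie_j^{\mathsf T}$. At the peak, player $i$ plays the same action for $u=e_j$ and $u=-e_j$, while its equilibrium actions are $\pm\mu\alpha_-\rho$. □

Without Assumption 4, the spanning time must be replaced by the broadcast time. The counting step below is a variant of the lower bound for the index problem in asymmetric communication complexity [14].

**Theorem 3.6.** Under Assumption 1, every $B$-bit algorithm has lag at least $c\gamma\beta/(B+\log N)$ on $\mathcal F$.

*Proof.* Let $g=\lceil C(B+\log N)\rceil$, with $C$ so large that $g\ge2B$ and $2^{g/2}>2N^3B+1$. Let $T+1=\lceil\beta/g\rceil$, so that $gT<\beta<N$.

**Step 1: a bottleneck.** Form the time-expanded graph with vertices $(j,l)$, $0\le l\le T$. It has a *message arc* from $(j,l-1)$ to $(j',l)$ for every arc from $j$ to $j'$. It also has a *memory arc* from $(j,l-1)$ to $(j,l)$.

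We claim that there are a player $i$, a set $S\not\ni i$ of size $n\ge1$, and a cut of $n_0<n/g$ message arcs that meets every path from $S\times\{0\}$ to $(i,T)$.

Suppose not. Give message arcs capacity $g$ and memory arcs infinite capacity. By the max-flow min-cut theorem, for every $i$ an integral flow carries one unit from each $(j,0)$ to $(i,T)$. Replacing each round by $g$ rounds turns this flow into a gossip of length $gT$ with $\operatorname{rank}P_i=N$. Lemma 2.1 then gives $\beta\le gT$, a contradiction.

**Step 2: the games.** By volume, the unit ball of $\mathbb R^S$ contains a set $\mathcal C$ of $2^n$ points at mutual distance at least $1/2$. Fix a smooth $1$-Lipschitz function $\eta$ that equals $1/8$ near $0$ and vanishes on $[1/4,\infty)$. For $\mathcal D\subset\mathcal C$, put
$$G_{\mathcal D}(y)=\sum_{w\in\mathcal D}\eta(\|y-w\|).$$
The supports of the summands have disjoint interiors, so $G_{\mathcal D}$ is smooth and $1$-Lipschitz.

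Let $\bar\mu=(L+\mu)/2$ and $\epsilon=(\kappa-1)/(\kappa+1)$. For $u\in\mathcal C$, extended by zero outside $S$, define in the current window

$$F_j^t(x)=\bar\mu\,(x_j-\phi(t)u_j)\quad(j\ne i),\qquad F_i^t(x)=\bar\mu\,\big(x_i-\epsilon\,\phi_1(t)\,G_{\mathcal D}(x_S/\rho)\big). \tag{10}$$

Assumption 2 holds because $\bar\mu(1-\epsilon)=\mu$ and $\bar\mu(1+\epsilon)=L$. Since $\phi=\rho$ wherever $\phi_1\ne0$, the NE is $\phi u+(\epsilon/8)\phi_1e_i$ if $u\in\mathcal D$, and $\phi u$ otherwise. So Assumption 3 holds too.

Fix the past, and suppose that the error at the peak is below $\epsilon\rho/16$ for all $u$ and $\mathcal D$. Then the action of player $i$ decides whether $u\in\mathcal D$. We show that this is impossible.

**Step 3: counting.** The *transcript* of player $i$ consists of the messages it receives and sends in the $T$ rounds, together with its decision. It has at most $2N^3B+1$ bits.

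Let $R$ be the set of vertices from which $(i,T)$ can be reached without using the cut. Because of the memory arcs, $R$ contains every $(i,l)$ and no $(j,l)$ with $j\in S$. Every arc that ends in $R$ either starts in $R$ or belongs to the cut. For fixed $\mathcal D$, induction on $l$ shows that the messages on the cut determine all data available at the vertices of $R$. Hence at most $2^{n_0B}$ transcripts occur as $u$ varies.

If $n_0=0$, the decision does not depend on $u$, which is impossible when $\mathcal D$ is a single point. So $n_0\ge1$, and therefore $n>g$ and $n_0B<n/2$.

The set of transcripts that occur determines $\mathcal D$. Indeed, let $\mathcal D$ and $\mathcal D'$ have the same set, and fix $u$. The transcript of $(u,\mathcal D)$ also occurs under $\mathcal D'$. So under $\mathcal D'$, player $i$ responds to those incoming messages exactly as under $\mathcal D$. The costs of the other players do not involve $\mathcal D$, so by induction on the rounds the executions for $(u,\mathcal D)$ and $(u,\mathcal D')$ have the same transcript. The decisions agree for every $u$, and thus $\mathcal D=\mathcal D'$.

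There are $2^{2^n}$ sets $\mathcal D$, and a set of transcripts is described by $(2N^3B+1)2^{n_0B}$ bits. Hence $2^n\le(2N^3B+1)2^{n/2}$, which contradicts $n>g$.

In every window, some pair $(u,\mathcal D)$ therefore forces an error of at least $\epsilon\rho/16$. Since $\epsilon\ge(1-1/\kappa)/2$, (9) applies. □

**Remark 3.7.** The error in [6, 13] is measured on every player's estimate of the whole NE. With that measure, every regular algorithm has lag at least $c_p\beta$, even for $M=\mu I$. To see this, take $T=\beta-1$ and linearize as in the proof of Theorem 3.5(a). Some $P_i$ has a unit vector $u$ in its kernel, so to first order player $i$ cannot distinguish the equilibria $\pm\rho u$. Thus the gain from $\beta$ to $\theta$ requires that players know their own equilibrium actions more accurately than those of the others.

**Remark 3.8.** For $\Lambda>0$, the gain appears only when $h$ is small. In (10), the Jacobian equals $\bar\mu I$ along the NE and is $CL\epsilon/\rho$-Lipschitz in $x$. Taking $\epsilon=\min\{(\kappa-1)/(\kappa+1),\,c\Lambda\rho/L\}$ puts these games in $\mathcal F_{\rm sm}$, and the proof still forces the error $\epsilon\rho/16$. For $p=1$ and small $h$, this is at least a constant times $(\Lambda/L)\big(c_0\beta h/(B+\log N)\big)^2$. We do not claim that the last term of (6) is sharp.

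## 4. EXAMPLES

We evaluate the bounds on several networks with one arc in each direction of a link. Here $p$ and $\kappa>1$ are fixed, and finite-bit messages have $\Theta(\log N)$ bits, as in Theorem 3.3.

If player $j$ has $d_j$ neighbors, then $P_j$ and $Q_j$ have $1+Td_j$ rows. Counting dimensions gives

$$\beta\ge\frac{N-1}{\min_jd_j},\qquad\sum_j(1+\theta d_j)^2\ge N^2. \tag{11}$$

**Square grid.** Let $N=n^2$. In $n-1$ rounds, a gossip $a$ tells every player the values in its row, and a gossip $a'$ tells it the values in its column. The player in the row of $j$ and the column of $i$ then contributes $e_ie_j^{\mathsf T}$ to (2). This is the classical two-dimensional layout of a matrix-vector product, and it gives $\theta\le n-1=D/2$.

By Theorems 3.3 and 3.5(c), the lag on $\mathcal F_{\rm sm}$ is $\Theta(\sqrt N)$, and it is optimal up to a constant among all algorithms. In contrast, $\beta\ge(N-1)/2$. So the best finite-bit lag on $\mathcal F$ lies between $\Omega(N/\log N)$ and $O(N)$.

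**Trees.** Take a vertex all of whose branches have at most $N/2$ players. Each branch has one outgoing arc, so it has at most $\psi$ players. Gathering all values at this vertex in both gossips, as in Lemma 2.1, gives $\theta\le\psi$.

By Theorems 3.3 and 3.5(b), the best finite-bit lag on $\mathcal F_{\rm sm}$ lies between $\Omega(\psi/\log N)$ and $O(\psi)$. On the other hand, $\beta=N-1$ for every tree. On a star, the best finite-bit lag is $\Theta(1)$ on $\mathcal F_{\rm sm}$ and $\Omega(N/\log N)$ on $\mathcal F$.

**Bounded degree.** If all $d_j\le d$, then (11) gives $\theta\ge(\sqrt N-1)/d$. For fixed $d$, every regular algorithm therefore has lag $\Omega(\sqrt N/\log^2N)$. This includes expanders, where $\psi=O(1)$ and $D=O(\log N)$. For regular algorithms with one number per link, an expander improves on the planar grid by at most a factor $O(\log^2N)$.

## 5. CONCLUSION

For strongly monotone games, fixed $p$ and $\kappa$, and $h\to0$, we determined the best tracking error on every strongly connected network up to logarithmic factors, in two settings. For Lipschitz games and finite-bit algorithms with messages of logarithmic length, it is governed by the broadcast time. For smooth games and regular algorithms, it is governed by the spanning time, which can be smaller by a factor of order $N$.

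We have not proved the bound $\Omega(\theta/\log^2N)$ for arbitrary finite-bit algorithms on general networks. This is related to the open question of how much nonlinear gates help in computing linear operators [9]. It also remains to treat constrained actions, and to attain the lag $O(\theta)$ without revealing the Jacobian to all players.

## 6. APPENDIX

We prove Lemma 3.4 in contrapositive form. Suppose that

$$\text{for every }K\text{ with }\|K\|\le1\text{ there is }A\in\mathcal A_T\text{ with }\|K-A\|\le\tfrac12. \tag{12}$$

We show that $\theta\le C_1T\log^2N$. The set $\mathcal A_0$ consists of diagonal matrices and violates (12), so $T\ge1$. By Lemma 2.1, we may also assume $T<N$.

Parametrize $\mathcal A_T$ by $\zeta=(a,o)$, where row $i$ of $A(\zeta)$ is $o_i^{\mathsf T}P_i(a)$. The map $\zeta\mapsto A(\zeta)$ is polynomial of degree at most $T+1\le N$.

**Step 1: tangent spaces.** We show that, at every real $\zeta$, the range of the differential of $A$ lies in $\mathcal W(a,a')$ for some gossip $a'$ of length $T$ on the reversed graph.

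Reverse the weighted acyclic graph that computes $A(\zeta)$, as in Lemma 3.1. The result is such a gossip $a'$. For a message sent by $j$ in the original computation, let $w\in\mathbb R^N$ be the vector of sensitivities of the outputs to that message. On input $y'$, the reversed message equals $w^{\mathsf T}y'$ and is received by $j$. Hence $w^{\mathsf T}$ is a row of $Q_j(a')$.

A coefficient in that message multiplies a quantity $\pi y$, where $\pi$ is a row of $P_j(a)$. The derivative of $A$ with respect to this coefficient is $w\pi$, which lies in $\mathcal W(a,a')$. The derivative with respect to an entry of $o_j$ is $e_j\pi$ for a row $\pi$ of $P_j(a)$. It also lies in $\mathcal W(a,a')$, because $e_j^{\mathsf T}$ is a row of $Q_j(a')$.

**Step 2: rank in every quotient.** Let $W\subset\mathbb R^{N\times N}$ be a subspace of codimension $m\ge1$. Let $\Pi$ be the orthogonal projection, for the Frobenius inner product, onto $W^\perp\cong\mathbb R^m$. Let $r$ be the maximal rank of the differential of $\Phi=\Pi\circ A$ at real points. We show that

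$$r\ge\frac m{C\log N}. \tag{13}$$

Let $\mathcal K$ be the image under $\Pi$ of the unit ball of the spectral norm. It is a symmetric convex body that contains the Euclidean unit ball of $\mathbb R^m$ and lies in the ball of radius $\sqrt N$. By (12), every point of $\mathcal K$ belongs to a set $\Phi(\zeta)+\frac12\mathcal K$ with $\Phi(\zeta)\in\frac32\mathcal K$. In particular, $\Phi$ is not constant, so $r\ge1$.

We first reduce the number of variables. We use the following standard facts about a complex polynomial map on an affine space [15]. The Zariski closure of its image is irreducible, and its dimension is the maximal rank of the differential. The image is dense in that closure for the Euclidean topology.

Extend $\Phi$ to complex $\zeta$. Its maximal rank is still $r$, because a minor that vanishes at all real points vanishes identically. Choose a complex affine subspace $U$ of dimension $r$ such that the differential of $\Phi|_U$ has rank $r$ somewhere. The Zariski closures of $\Phi(U)$ and of the full image are nested irreducible varieties of dimension $r$, so they coincide. Consequently
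$$\tilde\Phi=\operatorname{Re}\Phi|_U:\mathbb R^{2r}\to\mathbb R^m$$
is a real polynomial map of degree at most $N$, and the closure of its image contains $\Phi(\zeta)$ for every real $\zeta$.

Next divide $[-2N,2N)^m$ into half-open cubes of side $1/(8N)$. Their diameter is at most $1/8$, since $m\le N^2$. The cube containing a value of $\tilde\Phi$ is determined by comparing its $m$ coordinates with the thresholds $j/(8N)$, $|j|\le16N^2$. Choose one value of $\tilde\Phi$ in each cube that its image meets, and lower all thresholds slightly so that no comparison is an equality. The chosen values then give distinct sign vectors of $m(32N^2+1)$ polynomials.

Warren's theorem [20] states that $s\ge n$ real polynomials of degree at most $d$ in $n$ variables take at most $(4eds/n)^n$ sign vectors in $\{-1,1\}^s$. With $n=2r$, it follows that the image of $\tilde\Phi$ meets at most $N^{Cr}$ cubes.

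Every $\Phi(\zeta)\in\frac32\mathcal K$ is within $1/8$ of a value of $\tilde\Phi$ in $[-2N,2N)^m$, and hence within $1/4$ of a chosen value. Since $\mathcal K$ contains the Euclidean unit ball, $\mathcal K$ is covered by $N^{Cr}$ translates of $\frac34\mathcal K$. Comparing volumes gives $N^{Cr}\ge(4/3)^m$, which proves (13).

**Step 3: filling the matrix space.** By Steps 1 and 2, for every subspace $W$ of codimension $m\ge1$ there are gossips $a,a'$ of length $T$ such that $W+\mathcal W(a,a')$ has codimension at most $m(1-1/(C\log N))$.

Start from $W=0$, which has codimension $N^2$, and repeat. After $k\le C_1\log^2N$ steps the codimension is below $1$, so
$$\mathcal W(a_1,a_1')+\dots+\mathcal W(a_k,a_k')=\mathbb R^{N\times N}.$$
Run $a_1,\dots,a_k$ one after another, and likewise $a_1',\dots,a_k'$. This gives two gossips of length $kT$ whose matrices $P_j$ and $Q_j$ contain all rows of the individual ones. Their space (2) contains every summand above. Hence $\theta\le kT\le C_1T\log^2N$. □
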